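# Decentralised forward-backward-type algorithms when only the sum is monotone: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that agents in a network seek a zero of a sum of private maximally monotone operators and private Lipschitz continuous operators, where the latter are monotone only once they are added together. We ask whether an iteration with fixed step sizes and a fixed amount of gossip can still converge. The answer depends on the Hölder exponent of the derivatives of the single-valued operators. If it is at least $1/2$, a three-stage version of the algorithm of Tam, Timms and Zhang converges weakly, at ergodic rate $O(1/k)$, with heterogeneous network-independent step sizes. Below $1/2$, every consistent linear time-invariant method that evaluates each operator once per iteration, and does not average exactly, diverges on a four-dimensional min-max problem. The original one-stage algorithm diverges already for affine operators, whatever its step sizes.

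## 1 Introduction

Suppose that $N\ge2$ agents, placed at the nodes of a connected graph, wish to solve in a real Hilbert space $\mathcal H$ the inclusion
$$\text{find } x\in\mathcal H \text{ such that } 0\in\sum_{i=1}^N(A_i+B_i)(x). \tag{1}$$
Agent $i$ holds a maximally monotone operator $A_i$ and an $L_i$-Lipschitz continuous operator $B_i$. The main example is the min-max problem
$$\min_u\max_v\ \sum_{i=1}^N\varphi_i(u,v), \tag{2}$$
for which $B_i=(\nabla_u\varphi_i,-\nabla_v\varphi_i)$ is the *saddle operator* of $\varphi_i$.

Building on NIDS [9] and on [11, 14], Tam, Timms and Zhang [17] solve (1) by the iteration
$$\left\{\begin{aligned}
v^k&=2B(y^k)-B(y^{k-1}),\\
z^{k+1}&=z^k-x^k+\widetilde W\big(2x^k-x^{k-1}-\Lambda(v^k-v^{k-1})\big),\\
x^{k+1}&=J_{\Lambda A}(z^{k+1}),\\
y^{k+1}&=x^k+z^{k+1}-z^k.
\end{aligned}\right. \tag{3}$$
Here $A$ and $B$ act componentwise on $\mathcal H^N$, $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_N)$, and $\widetilde W=I-\frac\beta2\Lambda(I-W)$ for a mixing matrix $W$. They prove convergence for $\alpha_i<1/(8L_i)$ when *each* $B_i$ is monotone. The accelerated methods of [13] also assume monotonicity agent by agent.

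A centralised method needs only $\sum_iB_i$ to be monotone, and this is often all that is available. In (2), the total objective may be convex-concave while its summands are not. The gap also arises in [17, §5], where (3) is applied to aggregative games. There $B_i$ has a single nonzero block, and such an operator cannot be monotone unless that block ignores the other players' variables. This leads to the following question.

> Can (3), or any other fixed gossip iteration, solve (1) when only $\sum_iB_i$ is monotone?

For minimisation, gradient tracking with a fixed step size needs no local convexity [16]. Outside minimisation, the approaches known to us make one of the following concessions.

1. *Strong monotonicity is assumed*, and its modulus enters the step size [12].
2. *The number of gossip rounds per iteration grows with the required accuracy* [3, 10].
3. *The parameters change with time.* For monotone games, [18] obtains in this way a gap of order $k^{-1/2+\epsilon}$.

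Splittings for semimonotone operators [1] offset negative moduli of some operators against positive moduli of others. No such structure is assumed here.

We show that the answer is decided by the smoothness of the operators.

- If the derivatives $DB_i$ are Hölder continuous with exponent $1/2$, then (1) can be solved with none of these concessions (Theorem 3.4). The algorithm applies the correction step hidden in (3) three times in cascade.
- For any smaller exponent, no consistent linear method works unless it computes exact averages (Theorem 4.2 and Corollary 4.3). This allows any memory, any fixed number of gossip rounds, and any dependence on the network.
- Iteration (3) itself fails even for affine operators (Proposition 4.1).

The exponent has a simple heuristic explanation. When the agents move at speed $\omega$, monotonicity provides damping of order $\omega^2$ only. If $DB_i$ is $\gamma$-Hölder, then $B_i$ can carry a ripple of wavelength $\omega$ and height $\omega^{1+\gamma}$, which makes the agents disagree by that amount. A second ripple, of slope $\omega^\gamma$, turns the disagreement into a steady force of order $\omega^{1+2\gamma}$. Force and damping balance at $\gamma=1/2$.

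Several ingredients are borrowed. Higher-order dynamic average consensus goes back to Zhu and Martínez [19]. Applying monotonicity to consecutive iterates is the basis of the last-iterate analyses in [4, 8], and counterexamples are built by interpolating a prescribed orbit in [7]. The balance of exponents is analogous to the commutator estimate of [5].

Section 2 fixes notation. Section 3 presents the algorithm and proves its convergence. Section 4 contains the divergence results, and Section 5 concludes.

## 2 Notation and preliminaries

Components of a vector in $\mathcal H^N$ carry a subscript $i$, and $N\times N$ matrices act on $\mathcal H^N$ blockwise. For a sequence $(u^k)$, we write $\Delta u^k=u^k-u^{k-1}$.

### 2.1 Graphs and mixing matrices

A *mixing matrix* is a symmetric matrix $W$ whose off-diagonal entries are supported on the edges of the graph, with $\ker(I-W)=\mathbb R\mathbf 1$ and $-I\prec W\preceq I$. As in [17], we take $0<\beta<\|\Lambda^{1/2}\frac{I-W}2\Lambda^{1/2}\|^{-1}$.

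Equip $\mathcal H^N$ with the inner product $\sum_i\alpha_i^{-1}\langle x_i,y_i\rangle$. Let $\Pi$ be the orthogonal projector onto the diagonal subspace $\mathbb D$. Then $\widetilde W$ is self-adjoint, its eigenvalues lie in $(0,1]$, and its fixed space is $\mathbb D$.

If $\delta$ is the spectral gap of $\widetilde W$ and $\sigma\in(0,1)$, then a sufficiently high power $P$ of $\widetilde W$ satisfies
$$P\Pi=\Pi P=\Pi,\qquad \|P-\Pi\|\le\sigma. \tag{4}$$
So does a Chebyshev polynomial in $\widetilde W$ of degree $O(\delta^{-1/2}\log(2/\sigma))$, as used in [15].

### 2.2 Operators

An operator $B$ is *$(L,M,\gamma)$-smooth* if it is $L$-Lipschitz continuous, Fréchet differentiable, and
$$\|DB(x)-DB(y)\|\le M\|x-y\|^\gamma\qquad\forall x,y.$$
The left side is also at most $2L$. Hence, for $\gamma>1/2$, such an operator is $(L,M',1/2)$-smooth with $M'=(2L)^{1-1/(2\gamma)}M^{1/(2\gamma)}$.

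The next lemma is the Douglas–Rachford inequality with two error terms.

**Lemma 2.1.** *Given vectors $x,a,y,e,\xi$, set $z_-=x+a$, $z=a+y+e$ and $b=x-a-y+\xi$. Then*
$$\|z\|^2+\|z-z_-\|^2+2\langle a,x\rangle+2\langle b,y\rangle\le\|z_-\|^2+2\langle\xi,y\rangle+2\langle e,2z-z_-\rangle.$$

*Proof.* On expanding, the right side minus the left side equals $2\|e\|^2$. ∎

### 2.3 Linear methods

**Definition 2.2.** A *linear method* for (1) with $A=0$ is a sequence $(H_j)_{j\ge1}$ of real $N\times N$ matrices. It generates the points
$$y^0=0,\qquad y^k=-\sum_{j=1}^kH_jB(y^{k-j}). \tag{5}$$
It is *consistent* if, for some $\tau>0$, the matrices $K_j=H_j-\tau\mathbf 1\mathbf 1^\top$ tend to zero geometrically and $\sum_jK_j$ has range in $\mathbb R\mathbf 1$. It *averages exactly* if $H_ja\in\mathbb R\mathbf 1$ for all $j$ whenever $\sum_ia_i=0$.

Consistency concerns constant operators $B_i\equiv c_i$ only. It says that the agents then reach agreement and move with velocity $-\tau\sum_ic_i$, up to geometrically small errors. EXTRA, NIDS, gradient tracking and (3) are consistent linear methods when their memory is initialised at zero.

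Exact averaging must be set apart, since it can reproduce a centralised algorithm. For gossip it is exceptional. Indeed, suppose that $H_j=h_j(W)$ for fixed polynomials $h_j$, not all zero. Then exact averaging forces every eigenvalue of $W$ other than $1$ to be a common root of the $h_j$.

## 3 A forward-backward-type algorithm without local monotonicity

**Algorithm 1.** Choose step sizes $\alpha_1,\dots,\alpha_N>0$ and a matrix $P$ as in (4). Set $y^0=z^0=0$, and set all variables with a negative index to zero. For $k\ge0$, compute
$$\left\{\begin{aligned}
x^k&=J_{\Lambda A}(z^k),\qquad g^k=\Lambda B(y^k),\\
u_{(0)}^k&=2x^k-z^k-2g^k+g^{k-1},\\
u_{(j)}^k&=P\big(u_{(j)}^{k-1}+u_{(j-1)}^k-u_{(j-1)}^{k-1}\big),\qquad j=1,2,3,\\
y^{k+1}&=u_{(3)}^k,\qquad z^{k+1}=z^k+y^{k+1}-x^k.
\end{aligned}\right.$$

**Remark 3.1.** With one stage in place of three, and $P=\widetilde W$, this is iteration (3). To see this, substitute $y^k-\Delta z^k=x^{k-1}$ into the update of $u_{(1)}^k=y^{k+1}$. Any other common starting point can be obtained by translation.

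**Assumption 1.** Each $A_i$ is maximally monotone, each $B_i$ is $(L_i,M_i,1/2)$-smooth, $\sum_iB_i$ is monotone, and (1) has a solution.

Throughout this section, $\mathcal H^N$ carries the inner product of Section 2.1. Write $\mathsf A=\Lambda A$ and $\mathsf B=\Lambda B$. Then $\mathsf A$ is maximally monotone and $\mathsf B$ is $(\ell,M,1/2)$-smooth, where
$$\ell=\max_i\alpha_iL_i,\qquad M=\max_i\alpha_i^{5/4}M_i.$$
By Assumption 1, $\mathsf B$ is monotone on $\mathbb D$. Hence $\mathsf C=\mathsf B+N_{\mathbb D}=\Pi\mathsf B\Pi+N_{\mathbb D}$ is maximally monotone, where $N_{\mathbb D}$ is the normal cone.

Call $(y',a')$ a *test pair* if $y'\in\mathbb D$ and $a'\in\mathsf A(y')$. Call it a *solution pair* if, in addition, $a'+\mathsf B(y')\in\mathbb D^\perp$. The common component of $y'$ solves (1) exactly when $y'$ belongs to a solution pair.

Fix a solution pair $(y^*,a^*)$ and a number $R>0$ with $R\ge\|y^*\|+\|a^*\|+\|\mathsf B(0)\|$. We assume
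$$\ell\le\varepsilon,\qquad \sigma=\frac{\varepsilon}{1+M^2R}, \tag{6}$$
where $\varepsilon>0$ is a sufficiently small absolute constant. The letter $C$ denotes absolute constants that do not depend on $\varepsilon$.

Put $\bar y^k=\Pi y^k$ and $e^k=y^k-\bar y^k$. We measure first and second differences by $D_0=S_0=R$ and
$$D_k=\max\{\tfrac12D_{k-1},\|\Delta z^k\|\},\qquad S_k=\max\{\tfrac12S_{k-1},\|\Delta^2z^k\|\},\qquad T_k=S_k+MD_k^{3/2}.$$
Each of these quantities at index $k-1$ is at most three times its value at index $k$. Moreover,
$$S_k\le3D_k,\qquad D_k\le\|\Delta z^k\|+S_k. \tag{7}$$
The first bound follows from $\Delta^2z^j=\Delta z^j-\Delta z^{j-1}$. The second follows from $\|\Delta z^j\|\le\|\Delta z^k\|+2^{k-j}S_k$ for $j\le k$.

The first lemma is where the three stages are used. The disagreement is the difference of a sequence which is itself of second order.

**Lemma 3.2.** *There is a sequence $(f^k)$ with $e^k=\Delta f^k$ such that, for $k\ge1$,*
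$$\|\Delta y^k\|\le CD_k,\qquad\|\Delta^2y^k\|\le CT_k,\qquad\|f^k\|+\|e^k\|\le C\sigma\min\{D_k,T_k\}.$$
*For $k\ge2$, we also have $\|\Delta^2g^k\|\le C(\ell S_k+MD_k^{3/2})$.*

*Proof.* Define the filter $(\mathcal Ku)^k=\sum_{l\ge0}(P-\Pi)^{l+1}u^{k-l}$. The three stages satisfy
$$\Pi u_{(j)}=\Pi u_{(j-1)},\qquad (I-\Pi)u_{(j)}=\mathcal K\Delta u_{(j-1)}.$$
Let $p^k=2z^k-z^{k-1}+2g^{k-1}-g^{k-2}$. Since $x^k=y^{k+1}-\Delta z^{k+1}$, we have $u_{(0)}^k=2y^{k+1}-p^{k+1}$ for all $k\in\mathbb Z$. Consequently,
$$y=\Pi p+e,\qquad e=\Delta f,\qquad f:=\mathcal K^3\Delta^2(2e-p).$$

Fix $k$ and $\lambda\in\{1/2,1/4\}$, and write $|u|=\max_{j\le k}\lambda^{k-j}\|u^j\|$. A delay by one step multiplies $|u|$ by at most $4$. Thus $|\Delta u|\le5|u|$, and $|\mathcal Ku|\le2\sigma|u|$ for $\sigma\le1/8$. It follows that $|f|\le C\sigma(|f|+|\Delta^2p|)$. Absorbing $|f|$ on the left gives, for $m=1,2$,
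$$\sigma^{-1}\big(|f|+|e|\big)+|\Delta^my|\le C|\Delta^mp|\le C\big(|\Delta^mz|+|\Delta^mg|\big). \tag{8}$$

First take $m=1$ and $\lambda=1/2$. We have $\|\Delta g^0\|\le R$ and $\|\Delta g^j\|\le\ell\|\Delta y^j\|$ for $j\ge1$, so $|\Delta g|\le\ell|\Delta y|+D_k$. Since $\ell$ is small, the left side of (8) is at most $CD_k$.

Next take $m=2$ and $\lambda=1/4$. For $j\ge1$, write $\Delta g^j=F^j\Delta y^j$, where $F^j$ is the mean of $D\mathsf B$ on the segment $[y^{j-1},y^j]$. For $2\le j\le k$,
$$\|\Delta^2g^j\|\le\|F^j\Delta^2y^j\|+\|(F^j-F^{j-1})\Delta y^{j-1}\|\le\ell\|\Delta^2y^j\|+CM(2^{k-j}D_k)^{3/2}. \tag{9}$$
For $j=0,1$, we have $\|\Delta^2g^j\|\le\ell\|\Delta^2y^j\|+R$. Hence $|\Delta^2g|\le\ell|\Delta^2y|+CT_k$, and the left side of (8) is at most $CT_k$. The final claim is (9) with $j=k$. ∎

The second lemma provides two energy inequalities. The first uses monotonicity between consecutive iterates, and the second uses monotonicity against a test pair.

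**Lemma 3.3.** *The following statements hold.*

*(i) There are numbers $E_k\in[D_k^2/9,\,4D_k^2]$, $k\ge2$, such that*
$$\sqrt{E_k}\le\sqrt{E_{k-1}}-\frac{S_k^2}{12D_k}+CM^2D_k^2\qquad\forall k\ge3.$$

*(ii) There are vectors $\psi^k$, $k\ge2$, with $\|\psi^k\|\le C\sigma\min\{D_k,MD_k^{1/2}T_k\}$ and the following property. Given a test pair $(y',a')$, set*
$$z'=y'+a',\qquad r_k=\|z^k-z'\|+D_k,\qquad\Gamma_k=\langle a'+\mathsf B(y'),\bar y^k-y'\rangle.$$
*Then there are numbers $U_k\in[r_k^2/9,\,2r_k^2]$, $k\ge1$, with $\big|U_k-\|z^k-z'\|^2\big|\le CD_kr_k$ and*
$$U_k+2\Gamma_k+\tfrac12D_k^2\le U_{k-1}+4r_k\|\psi^k\|\qquad\forall k\ge2.$$

*Proof.* For $k\ge1$, set
$$\begin{aligned}
a^{k-1}&=z^{k-1}-x^{k-1}, & w^k&=2z^k-z^{k-1},\\
\xi^k&=\mathsf B(\bar y^k)-2g^{k-1}+g^{k-2}, & b^k&=x^{k-1}-a^{k-1}-\bar y^k+\xi^k.
\end{aligned}$$
Then $b^k=\mathsf B(\bar y^k)+(I-\Pi)u_{(0)}^{k-1}$, so that
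$$a^{k-1}\in\mathsf A(x^{k-1}),\qquad b^k\in\mathsf C(\bar y^k),\qquad z^k=a^{k-1}+\bar y^k+e^k. \tag{10}$$
Let $G^k$ be the mean of $D\mathsf B$ on $[\bar y^k,y^k]$. Then $\xi^k=\Delta^2g^k-G^ke^k$, and Lemma 3.2 gives
$$\|\xi^k\|\le C\min\{\ell D_k,\ \ell S_k+MD_k^{3/2}\}\qquad\forall k\ge2. \tag{11}$$

(i) Apply Lemma 2.1 to the difference between the variables in (10) at indices $k$ and $k-1$. By monotonicity of $\mathsf A$ and $\mathsf C$,
$$\|\Delta z^k\|^2+\|\Delta^2z^k\|^2\le\|\Delta z^{k-1}\|^2+2\langle\Delta\xi^k,\Delta\bar y^k\rangle+2\langle\Delta e^k,\Delta w^k\rangle.$$
Define
$$E_k=\|\Delta z^k\|^2+\tfrac14S_k^2-2\langle\xi^k,\Delta\bar y^k\rangle-2\langle e^k,\Delta w^k\rangle.$$
By (7), the first two terms add up to a number between $D_k^2/5$ and $13D_k^2/4$. The last two are at most $C\varepsilon D_k^2$ in modulus. This gives the stated range for $E_k$.

Summing by parts and using $\|\Delta^2z^k\|^2\ge S_k^2-\frac14S_{k-1}^2$, we obtain for $k\ge3$
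$$\begin{aligned}
E_k-E_{k-1}+\tfrac34S_k^2&\le-2\langle\xi^{k-1},\Delta^2\bar y^k\rangle-2\langle e^{k-1},\Delta^2w^k\rangle\\
&\le C\big(\varepsilon S_k+MD_k^{3/2}\big)T_k\le\tfrac14S_k^2+CM^2D_k^3.
\end{aligned}$$
Now divide by $\sqrt{E_k}+\sqrt{E_{k-1}}$, which lies in $[D_k/3,\,6D_k]$.

(ii) Since $e^k=\Delta f^k$, for $k\ge2$ we have
$$\xi^k=\Delta\phi^k+\psi^k,\qquad\phi^k:=\Delta g^k-G^kf^k,\qquad\psi^k:=(G^k-G^{k-1})f^{k-1}.$$
Here $\|\phi^k\|\le C\ell D_k$ for $k\ge1$. Since $\|G^k-G^{k-1}\|\le\min\{2\ell,M\|\Delta y^k\|^{1/2}\}$, Lemma 3.2 gives the bound on $\psi^k$.

Apply Lemma 2.1 to $(x^{k-1}-y',\,a^{k-1}-a',\,\bar y^k-y',\,e^k,\,\xi^k)$, for which $b=b^k+a'$. Monotonicity of $\mathsf B$ on $\mathbb D$ gives $\langle b^k+a',\bar y^k-y'\rangle\ge\Gamma_k$. Therefore
$$\|z^k-z'\|^2+\|\Delta z^k\|^2+2\Gamma_k\le\|z^{k-1}-z'\|^2+2\langle\xi^k,\bar y^k-y'\rangle+2\langle e^k,w^k-z'\rangle.$$
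Define
$$U_k=\|z^k-z'\|^2+\tfrac14D_k^2-2\langle\phi^k,\bar y^k-y'\rangle-2\langle f^k,w^k-z'\rangle.$$
We have $\|w^k-z'\|\le r_k$. Also $\|\bar y^k-y'\|\le2r_k$, because $y^k=J_{\mathsf A}(z^{k-1})+\Delta z^k$ and $y'=J_{\mathsf A}(z')$. The last two terms of $U_k$ are thus at most $C\varepsilon D_kr_k$ in modulus, which gives the stated bounds on $U_k$.

Summing by parts and using $\|\Delta z^k\|^2\ge D_k^2-\frac14D_{k-1}^2$ yields
$$U_k-U_{k-1}+2\Gamma_k+\tfrac34D_k^2\le-2\langle\phi^{k-1},\Delta\bar y^k\rangle-2\langle f^{k-1},\Delta w^k\rangle+2\langle\psi^k,\bar y^k-y'\rangle.$$
The right side is at most $C\varepsilon D_k^2+4r_k\|\psi^k\|$, and the claim follows. ∎

We can now prove convergence.

**Theorem 3.4.** *There are absolute constants $\varepsilon,C>0$ with the following property. If Assumption 1, (4) and (6) hold, then the iterates of Algorithm 1 satisfy:*

*(i) $x^k$ and $y^k$ converge weakly to $(x^\infty,\dots,x^\infty)$, where $x^\infty$ solves (1);*

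*(ii) $\sum_{k\ge1}\big(\|z^k-z^{k-1}\|^2+\|y^k-\Pi y^k\|^2\big)\le CR^2$;*

*(iii) for every $n\ge1$ and every test pair with $\|y'\|+\|a'\|\le R$,*
$$\Big\langle a'+\mathsf B(y'),\ \frac1n\sum_{k=1}^n\Pi y^k-y'\Big\rangle\le\frac{CR^2}n.$$

*Proof.* Set $Q_k=D_k^2+\sigma RS_k^2/D_k$. Since $\sigma M^2R\le\varepsilon$, Young's inequality gives
$$R\|\psi^k\|\le C\sigma RMD_k^{1/2}S_k+C\sigma RM^2D_k^2\le C\sqrt\varepsilon\,Q_k. \tag{12}$$
This is the step that needs the exponent $1/2$.

Apply Lemma 3.3(ii) to $(y^*,a^*)$, for which $\Gamma_k=0$, and define
$$\Phi_k=U_k+\sigma R\sqrt{E_k}.$$
We have $\|x^0\|\le2R$ and $\|g^0\|\le R$, while $P$, $J_{\mathsf A}$ and $\mathsf B$ are nonexpansive. Hence the first two iterations stay within $CR$ of the origin, and $\Phi_2\le C_0R^2$ for an absolute constant $C_0$.

Let $k\ge3$ and suppose that $\Phi_{k-1}\le C_0R^2$. The bound $\|\psi^k\|\le C\sigma D_k$ gives $U_k\le U_{k-1}+\frac12U_k$, and so $r_k\le CR$. Combining both parts of Lemma 3.3 with (12), we obtain
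$$\Phi_k\le\Phi_{k-1}-\tfrac12D_k^2-\frac{\sigma RS_k^2}{12D_k}+C\varepsilon D_k^2+C\sqrt\varepsilon\,Q_k\le\Phi_{k-1}-\tfrac1{24}Q_k.$$
By induction, this holds for all $k\ge3$. Hence
$$\sup_kr_k\le CR,\qquad\sum_kD_k^2\le CR^2,\qquad\sum_k\|\psi^k\|\le CR. \tag{13}$$
Together with Lemma 3.2, this proves (ii).

For a test pair as in (iii), we again have $r_k\le CR$, and also $\Gamma_1\le CR^2$. Summing the inequality in Lemma 3.3(ii) and using (13) proves (iii).

It remains to prove (i). Let $Z$ be the set of sums $y'+a'$ over all solution pairs. For each $z'\in Z$, Lemma 3.3(ii) and (13) show that the corresponding sequence $U_k$ converges. Hence $\|z^k-z'\|$ converges.

The operator $(y,a)\mapsto(\mathsf C(y)+a)\times(\mathsf A^{-1}(a)-y)$ is maximally monotone, being a product of such operators plus a bounded skew linear map. Its graph is therefore sequentially closed in the weak-strong topology [2, Prop. 20.38]. By (10), its value at the bounded sequence $(\bar y^k,a^{k-1})$ contains
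$$(b^k+a^{k-1},\ x^{k-1}-\bar y^k)=(e^k-\Delta z^k+\xi^k,\ e^k-\Delta z^k),$$
which tends to zero by (11) and (13). Thus every weak cluster point of $(\bar y^k,a^{k-1})$ is a solution pair.

Since $z^k-\bar y^k-a^{k-1}\to0$, every weak cluster point of $(z^k)$ lies in $Z$. Opial's lemma [2, Lem. 2.47] gives $z^k\rightharpoonup z^\infty\in Z$. Every weak cluster point of $(\bar y^k)$ then equals $J_{\mathsf A}(z^\infty)$. The same limit is shared by $y^k$ and $x^k$. ∎

**Remark 3.5.** The step size condition $\alpha_i\le\varepsilon/L_i$ is local and does not involve the network. The network enters through the number of gossip rounds in $P$. With Chebyshev polynomials, this is $O(\delta^{-1/2}\log(2+M^2R))$, independently of $k$ and of the required accuracy. For affine operators $M=0$, and no bound on $R$ is needed.

## 4 Divergence below the threshold

In this section $A=0$, norms are Euclidean, and $\mathbb R^4$ is identified with $\mathbb C^2$.

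### 4.1 The one-stage iteration

When $A=0$, the algorithm of [17] starts from arbitrary points $y^0,z^0$ and sets $y^1=z^0-\Lambda B(y^0)$. It then computes $y^2=\widetilde W(y^1-\Lambda v^1)$ and
$$y^{k+1}=\widetilde W\big(2y^k-y^{k-1}-\Lambda\Delta v^k\big)\qquad\forall k\ge2. \tag{14}$$

**Proposition 4.1.** *Let $W$, $\Lambda$ and $\beta$ be as in Section 2.1, and let $L>0$. There are affine $L$-Lipschitz continuous operators $B_1,\dots,B_N$ on $\mathbb R^4$ with strongly monotone sum, and initial points, for which (3) diverges geometrically.*

*Proof.* Take a real vector $d\notin\mathbb R\mathbf 1$, and put $\hat d=\widetilde Wd$ and $n=\frac\beta2(I-W)d$. Since $\hat d\notin\mathbb R\mathbf 1$, there is a real vector $b$ with $\sum_ib_i=0$ and $\theta:=\sum_ib_i\hat d_i>0$. Rescale $b$ and $d$ so that $|b_i|<L$ and $|n_i|<L$ for all $i$.

For small $\omega>0$, let $\mu=(1+\omega^2)e^{\mathrm i\omega}$ and $s=1-1/\mu=\mathrm i\omega+O(\omega^2)$. Define $u_i=(1,sd_i)$ and
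$$x=(1-s^2)\widetilde Wu,\qquad g=s^{-1}\Lambda^{-1}(x-u).$$
Explicitly, $x_i=(1-s^2)(1,s\hat d_i)$ and $g_i=(-s/\alpha_i,\,-n_i-s^2\hat d_i/\alpha_i)$.

Let $X_i$ be the complex $2\times2$ matrix with second column $(\mathrm ib_i,\omega)^\top$ and $X_ix_i=g_i$. Then
$$X_i=\begin{pmatrix}-\mathrm i\omega/\alpha_i+\omega b_i\hat d_i&\mathrm ib_i\\-n_i&\omega\end{pmatrix}+O(\omega^2).$$
Since $\sum_ib_i=\sum_in_i=0$, the Hermitian part of $\sum_iX_i$ is $\omega\operatorname{diag}(\theta,N)+O(\omega^2)$. For small $\omega$ this is positive definite, and $\|X_i\|<L$.

Put $Y^k=\mu^kx$ and $V^k=\mu^k(1+s)g$, so that $V_i^k=X_i(2Y_i^k-Y_i^{k-1})$. Then
$$\widetilde W\big(2Y^k-Y^{k-1}-\Lambda\Delta V^k\big)=\mu^k(1+s)\widetilde Wu=Y^{k+1}.$$
Let $B_i(y)=X_iy+c_i$ with $c=\Lambda^{-1}(Y^0-Y^1)-V^0$. Choose $y^0=Y^0$ and $z^0=Y^1+\Lambda B(Y^0)$. These choices give $y^1=Y^1$ and $y^2=Y^2$. By (14), $y^k=\mu^kx$ for all $k$, and $|\mu|>1$. ∎

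### 4.2 General linear methods

**Theorem 4.2.** *Let $(H_j)$ be a consistent linear method that does not average exactly. There is a constant $C_H$ such that, for all sufficiently small $\omega>0$, there are $C^\infty$ functions $\varphi_1,\dots,\varphi_N$ on $\mathbb R^2\times\mathbb R^2$, with saddle operators $B_i$, having the following properties.*

*(i) The sum $\sum_i\varphi_i$ is a strongly convex-strongly concave quadratic whose saddle point has norm one, and $\|B_i(0)\|\le C_H\omega$.*

*(ii) Each $B_i$ is $(C_H\omega^{1/2},\,C_H\omega^{1/2-\gamma},\,\gamma)$-smooth for every $\gamma\in(0,1]$.*

*(iii) The iterates (5) satisfy $\|y_i^k\|\to\infty$ geometrically for every $i$.*

*Proof.* We prescribe an outward spiral and then construct operators that generate it.

**Step 1: constants.** By consistency, the numbers $t_i^k=(\tau N)^{-1}\sum_{j=1}^k(K_j\mathbf 1)_i$ converge as $k\to\infty$ to a limit $t$ that does not depend on $i$. Choose $k_0$ such that $|t_i^k-t|\le1/20$ for all $i$ and all $k\ge k_0$. Choose an integer $\nu\ge2+2\sup_{i,k}|t_i^k-t|$, and put $k_1=k_0+\nu$.

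The method does not average exactly. So there are a real vector $a$ with $\sum_ia_i=0$, and agents $p\ne q$, such that the numbers $\kappa_j=(K_ja)_p-(K_ja)_q$ are not all zero. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\kappa:=\sum_j\kappa_j\zeta^{-j}\ne0$. Choose $k_2>k_1$ with $\sum_{j>k_2-k_1}|\kappa_j|\le|\kappa|/4$.

All these constants depend only on the method. Below, $O(\cdot)$ refers to $\omega\to0$ and is uniform in $k$.

**Step 2: the trajectory.** Put $\rho=e^{\nu\omega^2}$ and $\mu=\rho e^{\mathrm i\omega}$, and define
$$\bar B(\xi,\eta)=\tau^{-1}\big((\omega^2-\mathrm i\omega)(\xi+1),\ \omega^2\eta\big),\qquad(\xi,\eta)\in\mathbb C^2.$$
Regard real parts as the minimising variables and imaginary parts as the maximising variables. The saddle operator of a function $\varphi$ is then $E\nabla\varphi$, where $E$ is complex conjugation. In particular, $\bar B=E\nabla\bar\varphi$ for a strongly convex-strongly concave quadratic $\bar\varphi$ with saddle point $(-1,0)$.

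Let $\bar g^k=(-\tau^{-1}(\mu-1)\mu^k,\,0)$. Let $h_i^k=(0,\,a_i\omega^{3/2}(\rho\zeta)^k)$ for $k\ge k_1$, and $h_i^k=0$ for $k<k_1$. Define recursively
$$y^k=-\sum_{j=1}^kH_jg^{k-j},\qquad g_i^k=h_i^k+\frac1N\begin{cases}\bar B(y_i^k),&k<k_2,\\ \bar g^k,&k\ge k_2.\end{cases}$$

For the finitely many $k<k_2$, we have $y^k=O(\omega)$ and therefore $\bar B(y_i^k)=\bar g^k+O(\omega^2)$. Since $(H_j)$ is bounded, using $\bar g^k$ at these indices as well would change each $y^k$ by only $O(\omega^2)$. Writing $y_i^k=(\xi_i^k,\eta_i^k)$ and summing the geometric series, we obtain
$$\begin{aligned}
\xi_i^k&=\mu^k(1+\mathrm i\omega t_i^k)-1+O(\omega^2\rho^k),\\
\eta_i^k&=-\omega^{3/2}(\rho\zeta)^k\sum_{j=1}^{k-k_1}(K_ja)_i(\rho\zeta)^{-j}+O(\omega^2).
\end{aligned} \tag{15}$$
Here we used $\sum_ia_i=0$, $\sum_jj\|K_j\|<\infty$ and $|\mu^{-j}-1|\le j|\mu^{-1}-1|$. It follows that $\|y_i^k\|$ grows like $\rho^k$. Moreover, for small $\omega$,
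$$\bar B(y_i^k)=\bar g^k+O(\omega^2\rho^k)\quad\forall k\ge0,\qquad\|y_p^k-y_q^k\|\ge\tfrac12|\kappa|\,\omega^{3/2}\rho^k\quad\forall k\ge k_2. \tag{16}$$

**Step 3: separation.** For small $\omega$ and all $n\ge1$,
$$|1-\mu^{-n}|\ge\tfrac12\omega\min\{n,\nu\}.$$
Indeed, if $n\omega\le\pi$, the left side is at least $\sin\min\{n\omega,\pi/2\}$. Otherwise it is at least $1-e^{-\pi\nu\omega}$.

Let $c^k=(\mu^k(1+\mathrm i\omega t)-1,\,0)$, and let $\mathcal B_k$ be the ball with centre $c^k$ and radius $\omega\rho^k/5$. For $j>k$, we have
$$\|c^j-c^k\|\ge\tfrac12\omega\rho^j\min\{j-k,\nu\},$$
so the balls are pairwise disjoint. By (15),
$$\|y_i^k-c^k\|\le\omega\rho^k\big(|t_i^k-t|+O(\omega^{1/2})\big).$$
For $k\ge k_0$, this places $y_i^k$ within $\omega\rho^k/10$ of $c^k$. For $k<k_0$, the choice of $\nu$ places $y_i^k$ outside every $\mathcal B_j$ with $j\ge k_1$.

**Step 4: interpolation.** Put $d_i^k=g_i^k-\frac1N\bar B(y_i^k)$ and $m^k=\sum_id_i^k$. Then $d_i^k=0$ for $k<k_1$, and $m^k=0$ for $k<k_2$. By (16),
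$$d_i^k=O(\omega^{3/2}\rho^k),\qquad m^k=O(\omega^2\rho^k).$$
Again by (16), there is a real symmetric $4\times4$ matrix $\Sigma^k$ with
$$\Sigma^k(y_p^k-y_q^k)=Em^k,\qquad\|\Sigma^k\|=O(\omega^{1/2}).$$
We may take zero if $m^k=0$, and a multiple of a reflection otherwise.

For $k\ge k_1$, let $\pi_i^k$ be the polynomial of degree at most two that vanishes at $c^k$ and has gradient
$$\nabla\pi_i^k(y)=Ed_i^k+\begin{cases}\Sigma^k(y-y_p^k),&i=p,\\-\Sigma^k(y-y_q^k),&i=q,\\0,&\text{otherwise}.\end{cases}$$
Then $\sum_i\pi_i^k=0$ and $E\nabla\pi_i^k(y_i^k)=d_i^k$.

Let $\chi$ be a $C^\infty$ function equal to $1$ near the closed ball of radius $1/10$ and supported in the open ball of radius $1/5$. Define
$$\varphi_i(y)=\frac1N\bar\varphi(y)+\sum_{k\ge k_1}\chi\Big(\frac{y-c^k}{\omega\rho^k}\Big)\pi_i^k(y).$$
The sum is locally finite, and $\sum_i\varphi_i=\bar\varphi$. By Step 3, $B_i(y_i^k)=g_i^k$ for all $i$ and $k$. Thus the method generates exactly the sequence $(y^k)$, and $B_i(0)=\bar B(0)/N$. This proves (i) and (iii).

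On $\mathcal B_k$, with $r=\omega\rho^k$, the derivative of order $l\le2$ of $\pi_i^k$ is $O(\omega^{1/2}r^{2-l})$. By the product rule and disjointness of the balls, $\|DB_i\|=O(\omega^{1/2})$ and $\|D^2B_i\|=O(\omega^{-1/2})$ everywhere. Therefore
$$\|DB_i(y)-DB_i(y')\|\le C_H\omega^{1/2}\min\{1,\|y-y'\|/\omega\}\le C_H\omega^{1/2-\gamma}\|y-y'\|^\gamma,$$
which proves (ii). ∎

The two theorems together identify the threshold.

**Corollary 4.3.** *Fix a mixing matrix, numbers $L_0,M_0,R_0>0$ and $\gamma\in(0,1]$, and let $\dim\mathcal H\ge4$. Consider all problems (1) in which $A=0$, each $B_i$ is $(L_0,M_0,\gamma)$-smooth with $\|B_i(0)\|\le L_0R_0$, and $\sum_iB_i$ is monotone with a zero of norm at most $R_0$. There is a consistent linear method that does not average exactly and converges weakly to a solution of every such problem if and only if $\gamma\ge1/2$.*

*Proof.* Let $\gamma\ge1/2$. Use Algorithm 1 with $\alpha_i=\alpha=\varepsilon/L_0$, and let $P$ be a power of $\widetilde W$. By Section 2.2 and Theorem 3.4, one sufficiently high power works for the whole class.

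When $A=0$, we have $x^k=z^k=y^k$, so the algorithm is a linear method. It does not average exactly, because $H_1=2\alpha P^3$ is invertible and preserves $\mathbf 1^\perp$. For constant operators, $\Delta\bar y^k=-\Pi\Lambda B(0)$ for $k\ge2$, and
$$e^{k+1}=(\mathcal K^3\Delta^3(e-\tilde g))^k,\qquad \tilde g^k=2g^k-g^{k-1}.$$
Here $\Delta^3\tilde g$ is finitely supported, so the bound on $\mathcal K$ in the proof of Lemma 3.2 gives $e^k=O(2^{-k})$. Hence the method is consistent.

Let $\gamma<1/2$. Take the operators of Theorem 4.2, replace them by $R_0B_i(\cdot/R_0)$, and compose them with the projection onto a four-dimensional subspace of $\mathcal H$. For small $\omega$ they belong to the class, and the method diverges on them. ∎

**Remark 4.4.** For $\gamma=1/2$, the same rescaling gives divergence with arbitrarily small Lipschitz constants once $M_0^2R_0\ge C_H^2$. Some dependence of the tuning on this product, as in (6), is therefore unavoidable.

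## 5 Conclusion

Monotonicity of the individual operators can be dropped from (1) in exchange for one and a half derivatives. With that much smoothness, a cascade of three corrections recovers convergence with fixed, local step sizes. With less, every consistent linear method short of exact averaging fails.

The lower bound covers time-invariant methods with one evaluation per iteration, and we have not treated extragradient-type methods with several. The constant $\varepsilon$ has not been optimised. It would be useful to know whether the range $\alpha_i<1/(8L_i)$ of [17] can be retained, and whether two stages suffice above the threshold.
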